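\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TS}{\mathcal{TS}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\epsilon}

\title{The Teaching Dimension of Gaussian Kernel Classifiers\\ Is $\Theta(\log^{d-1}(1/\eps))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

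\begin{abstract}
Upper bounds are known on the number of examples needed to teach a Gaussian kernel classifier approximately, but the true order has remained open. We determine it in every fixed dimension $d$: teaching a decision boundary to classification error $\eps$ takes $\Theta(\log^{d-1}(1/\eps))$ examples. The upper bound holds for every nonzero target. It covers the kernel perceptron, as well as kernel SVM, logistic regression and ridge regression at any regularization strength. For the hard-margin SVM it holds with truthful labels, provided the target has one regular zero. The lower bound holds for every learner that outputs a kernel expansion on its training points. The exponent is the dimension of the decision boundary, and approximating the target function itself is provably more expensive.
\end{abstract}

\section{Introduction}

A teacher who knows both the target and the learning algorithm can often convey the target with very few examples. The smallest sufficient number is the \emph{teaching dimension} \citep{goldman,zhu}. \citet{liu} computed it for linear empirical risk minimizers, and proposed kernel learners and approximate teaching as the next steps.

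The standard example is a threshold on the line. Two examples placed symmetrically about the threshold teach it to an SVM, whatever accuracy is demanded. For a Gaussian kernel classifier on $\R^d$, the threshold becomes a hypersurface with infinitely many degrees of freedom. We ask what replaces the number two.

\citet{kumar} gave the first bound, $d^{O(\log^2(1/\eps))}$, for the Gaussian kernel perceptron. They truncate the kernel at degree $\log^2(1/\eps)$, which for fixed $d$ gives a set of order $\log^{2d}(1/\eps)$ examples. Their guarantee assumes that the truncated target has enough nearly orthogonal boundary points and that the learner's coefficients stay bounded. They left three problems open: to relax these assumptions, to tighten the bound, and to treat kernel SVM, ridge and logistic regression. \citet{qian} studied regularized kernel learners and obtained much smaller upper bounds for them. We know of no matching lower bound for approximate teaching of any of these learners.

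Truncation approximates the target \emph{function}. For smooth radial kernels this can be done with $O(\log^d(1/\eps))$ terms \citep{belkin}, and we show that the exponent $d$ cannot be lowered on that route. A classifier, however, depends only on where the function changes sign. Exploiting this saves exactly one dimension. Our contributions are listed below and summarized in Table~\ref{tab}.

\begin{itemize}
\item We teach every nonzero target to the kernel perceptron with $O(\log^{d-1}(1/\eps))$ examples. The kernel may be any analytic kernel, and the data distribution need only have a bounded density. The guarantee is on classification error, which is stronger than the risk criterion of \citet{kumar} (\S\ref{sec:perc}).

\item We obtain the same bound for the hard-margin SVM using only correctly labeled examples (\S\ref{sec:svm}). We also obtain it for Gaussian soft-margin SVM, logistic regression and ridge regression (\S\ref{sec:reg}).

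\item We construct a target for which every Gaussian kernel expansion with error $\eps$ has $\Omega(\log^{d-1}(1/\eps))$ centers. All the above bounds are therefore optimal, and in fixed dimension regularization does not change the order of the teaching dimension (\S\ref{sec:lower}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & \textbf{perceptron} & \textbf{regularized learners} & \textbf{hard-margin SVM}\\
\midrule
Gaussian kernel & $\Theta(\log^{d-1}\frac1\eps)$ & $\Theta(\log^{d-1}\frac1\eps)$ & $\Theta(\log^{d-1}\frac1\eps)$\\
Upper bound holds for & analytic kernels & Gaussian kernel & analytic kernels\\
Labels used & any $\pm1$ & any $\pm1$ & truthful\\
Condition on target & none & none & one regular zero\\
\bottomrule
\end{tabular}
\caption{Approximate teaching dimension for fixed $d$ as $\eps\to0$.}\label{tab}
\end{table}

\section{Problem Statement}\label{sec:problem}

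\paragraph{Basic definitions}
The input space $\cX\subset\R^d$ is compact, and $\cP$ is a distribution on $\cX$ with a bounded density. A kernel $K$ has reproducing kernel Hilbert space (RKHS) $\cH$, with norm $\|\cdot\|$, and we write $K_x=K(x,\cdot)$. Given a target $f^*\in\cH$, the error of a function $f$ is
\[
\err(f)=\cP\big(f(x)f^*(x)\le0\big).
\]
After rescaling, every target that is not identically zero on $\cX$ lies in one of the classes
\[
\cF_b=\Big\{f\in\cH:\ \|f\|\le1,\ \max_{\cX}|f|\ge b\Big\},\qquad b>0.
\]
The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d$, but never on $\eps$.

\paragraph{Analytic kernels}
We call $K$ \emph{analytic} if there are a connected open set $U\subset\C^d$ containing $\cX$ and a constant $M$ such that every $h\in\cH$ extends from $\cX$ to a holomorphic function on $U$ with $|h|\le M\|h\|$.

The main example is the Gaussian kernel. After rescaling $\R^d$ we may take $K(x,x')=e^{-\|x-x'\|_2^2/2}$. Its RKHS has two standard descriptions \citep[see][]{steinwart}. If $f(x)=e^{-\|x\|_2^2/2}\sum_\alpha F_\alpha x^\alpha$ has Fourier transform $\widehat f$, then
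\begin{equation}\label{eq:norm}
\|f\|^2=\sum_\alpha\alpha!\,F_\alpha^2=c_d\int|\widehat f(\omega)|^2e^{\|\omega\|_2^2/2}\,d\omega,
\end{equation}
and $\cH$ consists of the real functions for which this is finite. By Cauchy--Schwarz, $|f(x+iy)|\le e^{\|y\|_2^2}\|f\|$. So $K$ is analytic, with $U$ any ball containing $\cX$.

\paragraph{Kernel learners}
A training set is a finite multiset $\TS=\{(x_i,y_i)\}\subset\R^d\times\{-1,1\}$, and its size counts repetitions. We consider three learners.
\begin{itemize}
\item The \emph{kernel perceptron} $\cA_{\rm perc}$ returns the minimizers of $\sum_i\max(-y_if(x_i),0)$ among unit-norm functions in $\mathrm{span}\{K_{x_i}\}$.
\item The \emph{hard-margin SVM} $\cA_{\rm svm}$ minimizes $\|f\|$ over $\cH$ subject to $y_if(x_i)\ge1$ for all $i$.
\item The \emph{regularized learner} $\cA_{\ell,\lambda}$ minimizes $\sum_i\ell(y_if(x_i))+\frac\lambda2\|f\|^2$ over $\cH$, where $\lambda>0$. The loss $\ell:\R\to\R$ is convex and twice differentiable near $0$, with $\ell'(0)<0$. The hinge, logistic and square losses qualify.
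\end{itemize}
\citet{kumar} also restrict their Gaussian perceptron to the span of the teaching points. Some restriction is necessary. Over all of $\cH$, a unit function $f$ vanishing at every $x_i$ is a minimizer together with $-f$, and one of the two has error at least $1/2$.

\paragraph{The teaching problem}
We work in the constructive setting of \citet{liu} and \citet{kumar}, where the teacher chooses both points and labels. An example $(x,y)$ is \emph{truthful} if $x\in\cX$ and $yf^*(x)>0$.

\begin{definition}[$\eps$-approximate teaching of a decision boundary]
A set $\TS$ is an $\eps$-approximate teaching set for $f^*$ and a learner $\cA$ if $\cA(\TS)$ is nonempty and $\err(f)\le\eps$ for all $f\in\cA(\TS)$. The smallest size of such a set is denoted $\TD_\eps(f^*,\cA)$.
\end{definition}

\citet{kumar} measure the perceptron risk $\mathbb{E}\max(-yf(x),0)$ instead. For labels $y=\mathrm{sign}\,f^*(x)$ and a unit-norm Gaussian $f$, this risk is at most $\err(f)$, so our criterion implies theirs. The converse fails: one example far from $\cX$ produces a function that is tiny on $\cX$, and its risk is small for every target.

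\section{Teaching Dimension for Kernel Classifiers}

We begin with a lemma on zero sets (\S\ref{sec:zero}). We use it to teach the three learners (\S\ref{sec:perc}--\S\ref{sec:reg}), and then show that the resulting bound is optimal (\S\ref{sec:lower}).

\subsection{Sparsification on a Zero Set}\label{sec:zero}

On the zero set of a holomorphic function, Weierstrass division replaces any other holomorphic function by boundedly many functions of $d-1$ variables. Combining this with Carath\'eodory's theorem, as in the classical construction of positive cubature rules \citep{tchakaloff}, gives the following. We write $|\mu|$ for the total mass of a measure $\mu$.

\begin{lemma}\label{lem:zero}
Let $\cG$ be a family of holomorphic functions on $U$ that is compact under locally uniform convergence and does not contain the zero function. There are $C,c>0$, depending only on $\cG$, $U$ and $\cX$, such that the following hold for all $g\in\cG$ and $0<\eta\le\frac12$.
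\begin{enumerate}
\item[(a)] $\vol\{x\in\cX:|g(x)|\le\eta\}\le C\eta^c$.
\item[(b)] Let $\mu\ge0$ be a finitely supported measure on $\{x\in\cX:g(x)=0\}$. There is a measure $\nu\ge0$, supported on at most $C\log^{d-1}(1/\eta)$ atoms of $\mu$, such that $|\nu|=|\mu|$ and
\[
\Big|\sum_x(\mu_x-\nu_x)h(x)\Big|\le\eta|\mu|\qquad\text{for every holomorphic $h$ on $U$ with $|h|\le1$.}
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:zero}. The zero set may be singular and need not be connected.

In \S\ref{sec:perc} and \S\ref{sec:svm} we replace $K$ by $K/M^2$. This rescales $b$ and does not change the classifier of either learner. Then $|h|\le\|h\|$ on $U$ and $\|K_x\|\le1$ on $\cX$, and part (b) gives
\begin{equation}\label{eq:sparse}
\Big\|\sum_x(\mu_x-\nu_x)K_x\Big\|\le\eta|\mu|.
\end{equation}
For a target with $\|f^*\|\le1$, put $y_x=\mathrm{sign}\,f^*(x)$ and $\cX_\gamma=\{x\in\cX:|f^*(x)|\ge\gamma\}$. A \emph{net} is a finite set $S\subset\cX_\gamma$ such that each $x\in\cX_\gamma$ has some $x'\in S$ with $\|K_x-K_{x'}\|\le\gamma/4$. This inequality forces $y_{x'}=y_x$. Nets exist because $\cX_\gamma$ is compact and $x\mapsto K_x$ is continuous by Cauchy's estimates.

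\subsection{Kernel Perceptron}\label{sec:perc}

Our teaching set has the shape introduced by \citet{kumar}: one anchor example, and a list of points that carry both labels. What differs is the choice of points. We first replace $f^*$ by a function $g$ that has almost the same signs and whose kernel expansion, apart from the anchor, is supported on \emph{its own zero set}. Lemma~\ref{lem:zero} then thins out that expansion.

\begin{theorem}\label{thm:perc}
Let $K$ be analytic, $f^*\in\cF_b$ and $0<\eps\le\frac12$. Take any $a\in\cX$ with $|f^*(a)|\ge b$. There are $z_1,\dots,z_n\in\cX$ with $n\le C\log^{d-1}(1/\eps)$ such that
\begin{equation}\label{eq:ts}
\TS=\{(a,y_a)\}\cup\{(z_i,1),(z_i,-1)\}_{i=1}^n
\end{equation}
is an $\eps$-approximate teaching set for $\cA_{\rm perc}$. The learner's output is unique, vanishes at every $z_i$, and does not vanish at $a$. The constant $C$ depends only on $\cX$, $U$, $M$, $b$ and the bound on the density.
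\end{theorem}

\begin{proof}
By symmetry assume $f^*(a)\ge b$. Let $0<\gamma\le\min(b,\frac12)$ and let $S$ be a net. Among all functions of the form
\begin{equation}\label{eq:cone}
g=K_a+\sum_{x\in S}\mu_xy_xK_x,\qquad\mu_x\ge0,
\end{equation}
choose one of least norm. It exists because finitely generated cones are closed. Differentiating $\|g\|^2$ in $\mu_x$ gives
\begin{equation}\label{eq:kkt}
y_xg(x)\ge0\ \text{ for all }x\in S,\qquad g(x)=0\ \text{ whenever }\mu_x>0.
\end{equation}
Taking the inner product of \eqref{eq:cone} with $g$ yields $\|g\|^2=g(a)$. Taking it with $f^*$ yields
\[
1\ge\|K_a\|\ge\|g\|\ge\langle g,f^*\rangle\ge b+\gamma|\mu|.
\]
Hence $|\mu|\le1/\gamma$ and $g(a)\ge b^2$.

Let $\cG$ consist of the holomorphic $u$ on $U$ with $|u|\le1$ and $\max_\cX|u|\ge b^2$. It is compact by Montel's theorem, it does not depend on $\gamma$, and it contains both $g$ and $f^*$. By \eqref{eq:kkt}, $\mu$ is supported on the zero set of $g$. Apply Lemma~\ref{lem:zero}(b) with $\eta=\gamma^2$, separately to the positively and the negatively labeled atoms of $\mu$. By \eqref{eq:sparse} we obtain a measure $\nu$ on $n\le C\log^{d-1}(1/\gamma)$ zeros $z_1,\dots,z_n$ of $g$ such that
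\[
g=K_a+\sum_i\nu_{z_i}y_{z_i}K_{z_i}+e,\qquad\|e\|\le\gamma^2|\mu|\le\gamma.
\]
Let $\Pi$ be the orthogonal projection onto $\{h\in\cH:h(z_i)=0\text{ for all }i\}$, and put $\hat g=\Pi K_a$. Since $\Pi g=g$ and $\Pi K_{z_i}=0$, we have $g=\hat g+\Pi e$. Thus $|g-\hat g|\le\gamma$ on $\cX$.

Suppose that $x\in\cX_\gamma$ and $|g(x)|>\gamma$. The net property and \eqref{eq:kkt} give $y_xg(x)\ge-\gamma/4$. Therefore $y_xg(x)>\gamma$, and so $y_x\hat g(x)>0$. By Lemma~\ref{lem:zero}(a),
\[
\err(\hat g)\le\cP(|f^*|<\gamma)+\cP(|g|\le\gamma)\le C\gamma^c.
\]
This is at most $\eps$ for some $\gamma$ with $\log(1/\gamma)\le C\log(1/\eps)$. In particular $\hat g\ne0$, so $\hat g(a)=\|\hat g\|^2>0$.

It remains to identify the learner's output. A function has zero loss on \eqref{eq:ts} exactly when it vanishes at all $z_i$ and is nonnegative at $a$. If $f=\beta K_a+\sum_i\beta_iK_{z_i}$ has zero loss, then $f=\Pi f=\beta\hat g$ with $\beta\ge0$. Conversely, $\hat g$ lies in this span and has zero loss. So the only output is $\hat g/\|\hat g\|$.
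\end{proof}

\paragraph{Examples}
For the Gaussian kernel and a single point $z\ne a$,
\[
\Pi K_a(x)=K_a(x)-K(a,z)K_z(x)=K(a,z)K_z(x)\big(e^{\langle x-z,\,a-z\rangle}-1\big).
\]
Three examples therefore teach any halfspace exactly. As a second example, suppose that the inputs are $\chi(t)$, where $\chi:\R^m\to\R^d$ is real analytic and $t$ has a bounded density on a compact set. The pulled-back Gaussian kernel $K(\chi(t),\chi(t'))$ is analytic, so $O(\log^{m-1}(1/\eps))$ examples suffice.

Under the weaker criterion of \citet{kumar}, the same construction also removes all dependence on the dimension.

\begin{proposition}\label{prop:dimfree}
Suppose that $K(x,x)\le1$ on $\cX$ and that $f^*$ is not identically zero on $\cX$. For any distribution of $(x,y)$ with $yf^*(x)\ge0$, some set of the form \eqref{eq:ts} and size $O(1/\eps^2)$ makes $\cA_{\rm perc}$ output a function with perceptron risk at most $\eps$. The implied constant is absolute.
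\end{proposition}

\begin{proof}
By the Rademacher bound for an RKHS ball \citep{bm}, there is a sample $S$ of size $O(1/\eps^2)$ such that every $f$ with $\|f\|\le1$ and zero loss on $S$ has risk at most $\eps$. By symmetry, take $a$ with $f^*(a)>0$. Minimize the norm in \eqref{eq:cone} with this $S$ and its labels. Then $\langle g,f^*\rangle\ge f^*(a)$, so $g\ne0$. By \eqref{eq:kkt}, $g$ has zero loss on $S$. Taking all atoms of $\mu$ as the $z_i$ gives $g=\Pi K_a$, and the output is $g/\|g\|$.
\end{proof}

\subsection{Hard-Margin SVM with Truthful Labels}\label{sec:svm}

Contradictory labels are not the source of the saving. The support vectors of an SVM lie on two level sets of its output, so Lemma~\ref{lem:zero} applies to them as well. Call $z$ a \emph{regular zero} of $f^*$ if $z$ is interior to $\cX$, $f^*(z)=0$ and $\nabla f^*(z)\ne0$.

\begin{theorem}\label{thm:svm}
Let $K$ be analytic, and let $f^*$ have a regular zero and $\|f^*\|\le1$. For every $0<\gamma\le\frac12$ there is a set of $O(\log^{d-1}(1/\gamma))$ truthful examples from which $\cA_{\rm svm}$ classifies all of $\cX_\gamma$ correctly. Consequently $\TD_\eps(f^*,\cA_{\rm svm})=O(\log^{d-1}(1/\eps))$, with truthful examples only. The constants depend on $f^*$.
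\end{theorem}

\begin{proof}
It suffices to treat small $\gamma$. On the line through the regular zero in the gradient direction, there are points $x_\pm$ with $f^*(x_\pm)=\pm\gamma$ and $\|x_+-x_-\|_2\le C_0\gamma$. The segment between them is interior to $\cX$. Take a net $S$ containing $x_\pm$, and let $g$ minimize $\|g\|$ subject to $y_xg(x)\ge\gamma$ on $S$. Since $f^*$ is feasible, $\|g\|\le1$. The KKT conditions give
\[
g=\sum_{x\in S}\mu_xy_xK_x,\qquad\mu_x\ge0,\qquad g(x)=y_x\gamma\ \text{ whenever }\mu_x>0.
\]
In particular $\gamma|\mu|=\|g\|^2\le1$.

By the mean value theorem, $\|\nabla g\|_2\ge2/C_0$ somewhere on the segment. So $g-\gamma$ and $g+\gamma$ lie in the compact family of holomorphic $u$ with $|u|\le2$ and $\max_\cX\|\nabla u\|_2\ge2/C_0$. Apply Lemma~\ref{lem:zero}(b) with $\eta=\gamma^3/8$ to the positive atoms of $\mu$, using $g-\gamma$, and to the negative atoms, using $g+\gamma$. We obtain $\nu$ with $O(\log^{d-1}(1/\gamma))$ atoms such that
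\[
|\nu|=|\mu|,\qquad g=\sum_x\nu_xy_xK_x+e,\qquad\|e\|\le\gamma^2/8.
\]

Teach with $\{(x,y_x):\nu_x>0\}$, and let $\hat g$ be $\gamma$ times the learner's output. Since $g/\gamma$ is feasible for the learner, $\|\hat g\|\le\|g\|\le1$. Moreover,
\[
\langle\hat g,g\rangle=\sum_x\nu_xy_x\hat g(x)+\langle\hat g,e\rangle\ge\gamma|\mu|-\gamma^2/8=\|g\|^2-\gamma^2/8.
\]
Hence $\|\hat g-g\|^2\le2\|g\|^2-2\langle\hat g,g\rangle\le\gamma^2/4$. For $x\in\cX_\gamma$ the net property gives $y_xg(x)\ge3\gamma/4$, so $y_x\hat g(x)\ge\gamma/4>0$. Finally, $\cP(\cX\setminus\cX_\gamma)\le C\gamma^c$ by Lemma~\ref{lem:zero}(a) with $\cG=\{f^*\}$.
\end{proof}

For comparison, maximum-margin coresets in a general Hilbert space have size $O(1/\gamma^2)$ \citep{harpeled}.

\subsection{Regularized Gaussian Learners}\label{sec:reg}

With $\lambda$ fixed and labels in $\{-1,1\}$, the teacher cannot set the learner's coefficients directly. However, two nearby examples with opposite labels contribute a derivative of the kernel, with a weight proportional to their separation. We apply Theorem~\ref{thm:perc} to an auxiliary analytic kernel built from such derivatives. The proof is in Appendix~\ref{app:reg}.

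\begin{theorem}\label{thm:reg}
Let $K$ be Gaussian, and fix $\ell$, $\lambda$ and $b$. There is a constant $C$ such that
\[
\TD_\eps(f^*,\cA_{\ell,\lambda})\le C\log^{d-1}(1/\eps)\qquad\text{for all }f^*\in\cF_b\text{ and }0<\eps\le\tfrac12.
\]
\end{theorem}

Here it is only the decision boundary that is taught. The learner's output has small norm and does not approximate the values of $f^*$.

\subsection{Limitations of Teaching with the Gaussian Kernel}\label{sec:lower}

An \emph{$n$-term expansion} is a function $c_0+\sum_{i=1}^nc_iK_{a_i}$, with arbitrary real coefficients and arbitrary centers $a_i\in\R^d$. Given $n$ examples, each of our learners outputs such a function. So does any other learner that obeys the representer theorem, with or without a bias term.

\begin{theorem}\label{thm:lower}
Let $K$ be Gaussian and $d\ge2$. Suppose that the density of $\cP$ is bounded away from zero on some ball. There are a target $f^*\in\cH$ with a regular zero and constants $c,\eps_0>0$ such that, for all $\eps<\eps_0$, every $n$-term expansion $g$ with $\err(g)\le\eps$ has
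\[
n\ge c\log^{d-1}(1/\eps).
\]
\end{theorem}

Functions in the Gaussian RKHS have superexponentially decaying Taylor coefficients, so degree $\log(1/\eps)/\log\log(1/\eps)$ already approximates them to within $\eps$. One might expect the same $\log\log$ gain for their decision boundaries. There is none, because those boundaries are far more flexible than the functions: in one fixed coordinate system, \emph{every} small analytic graph is exactly such a boundary.

\begin{proposition}\label{prop:graph}
Let $K$ be Gaussian and $d\ge2$. There are a cube $Q=[-\rho,\rho]^d$, a constant $C$, and a real analytic map $(s_0,\dots,s_{d-1}):\R^d\to\R^d$ that fixes $0$ and has invertible derivative on $Q$, with the following property. For every real power series $\varphi(t)=\sum_\alpha\varphi_\alpha t^\alpha$ in $d-1$ variables with $\sum_\alpha|\varphi_\alpha|\le\frac14$, there is $f\in\cH$ with $\|f\|\le C$ such that
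\[
f=q\cdot\big(s_0-\varphi(s_1,\dots,s_{d-1})\big)\quad\text{on }Q,
\]
where $q$ is continuous and positive.
\end{proposition}

Appendix~\ref{app:lower} proves this, and deduces Theorem~\ref{thm:lower} by drawing $\varphi$ at random. Together with Theorems~\ref{thm:perc} and~\ref{thm:reg}, it gives our main result. For $d=1$ the lower bound is trivial.

\begin{corollary}\label{cor:main}
Let $K$ be Gaussian, and let the density of $\cP$ be bounded, and bounded away from zero on some ball. Let $\cA$ be $\cA_{\rm perc}$ or any $\cA_{\ell,\lambda}$. For every sufficiently small $b>0$,
\[
\sup_{f^*\in\cF_b}\TD_\eps(f^*,\cA)=\Theta\big(\log^{d-1}(1/\eps)\big)\qquad\text{as }\eps\to0.
\]
\end{corollary}

No method that teaches by approximating the target uniformly can reach this rate, as the next statement shows. Its proof is also in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:values}
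Let $K$ be Gaussian and let $\cX$ have nonempty interior. For every small $\eps$ there is $f^*\in\cF_{1/2}$ such that every $n$-term expansion $g$ with $\max_\cX|g-f^*|\le\eps$ has
\[
n\ge c\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^d.
\]
\end{proposition}

\section{Conclusion}

In fixed dimension, the cost of teaching a Gaussian kernel classifier is governed by the dimension of its decision boundary, and it has the same order for all the learners considered here. Several questions remain. Our constants come from compactness, so the joint dependence on $d$, $b$ and $\eps$ is open, and we give no bound on the teacher's running time. We do not know whether Theorem~\ref{thm:svm} needs a regular zero, or whether truthful examples suffice for regularized learners at fixed $\lambda$. Kernels of finite smoothness need a different argument, since their zero sets can have interior.

\appendix

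\section{List of Appendices}
\begin{itemize}
\item Appendix~\ref{app:zero} proves Lemma~\ref{lem:zero}.
\item Appendix~\ref{app:reg} proves Theorem~\ref{thm:reg}.
\item Appendix~\ref{app:lower} proves Proposition~\ref{prop:graph}, Theorem~\ref{thm:lower} and Proposition~\ref{prop:values}.
\end{itemize}

\section{Sparsification on a Zero Set}\label{app:zero}

We follow the usual proof of Weierstrass preparation and division \citep[see][]{hormander}, keeping the constants uniform over $\cG$.

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
\emph{Local preparation.} Fix $g_0\in\cG$ and $p\in\cX$. Since $U$ is connected and $g_0\not\equiv0$, the Taylor series of $g_0$ at $p$ has a lowest nonzero homogeneous part, of some degree $m\ge0$. That part is nonzero at some real unit vector. Choose real orthonormal coordinates $(u,v)\in\C^{d-1}\times\C$ centered at $p$, with the $v$-axis along this vector. Then $g_0(0,\cdot)$ vanishes to order exactly $m$ at $0$.

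Choose a small $r>0$, and then $s,\tau>0$, so that:
\begin{itemize}
\item the closed polydisc $\mathbb D=\{\|u\|_\infty\le s,\ |v|\le r\}$ lies in $U$;
\item $g_0(0,v)\ne0$ for $0<|v|\le r$;
\item $|g_0|\ge2\tau$ on $\mathbb D\cap\{|v|\ge r/2\}$.
\end{itemize}
Let $g\in\cG$ satisfy $|g-g_0|<\tau$ on $\mathbb D$. The constants below do not depend on this $g$. By the argument principle, $g(u,\cdot)$ has exactly $m$ zeros $v_1(u),\dots,v_m(u)$ in $|v|\le r$, counted with multiplicity, and all lie in $|v|<r/2$. The coefficients of
\[
W(u,v)=\prod_{j=1}^m\big(v-v_j(u)\big)
\]
are bounded. They are holomorphic in $u$, because the power sums of the zeros are contour integrals of $v^k\partial_vg/g$. On $|v|=r$ we have $(r/2)^m\le|W|\le(2r)^m$.

\emph{Local form of (a).} For fixed $u$, the function $g/W$ is holomorphic and has no zeros in $|v|\le r$. The minimum principle gives $|g|\ge\tau(2r)^{-m}|W|$ on $\mathbb D$. If $m\ge1$, then $|g(u,v)|\le\eta$ forces $v$ to lie within $C\eta^{1/m}$ of some $v_j(u)$. By Fubini's theorem, the real points of $\mathbb D$ with $|g|\le\eta$ have volume at most $C\eta^{1/m}$. If $m=0$, there are no such points once $\eta<\tau$.

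\emph{Local form of (b).} Let $h$ be holomorphic on $U$ with $|h|\le1$. Define
\[
R(u,v)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{h(u,\zeta)}{W(u,\zeta)}\cdot\frac{W(u,\zeta)-W(u,v)}{\zeta-v}\,d\zeta=\sum_{j<m}R_j(u)v^j.
\]
The $R_j$ are holomorphic on $\|u\|_\infty<s$, and are bounded independently of $g$ and $h$. At a zero of $g$ in $\mathbb D$ we have $W(u,v)=0$, so $R=h$ there by Cauchy's formula. Truncate the Taylor series of each $R_j$ to degree less than $k$ in each variable. By Cauchy's estimates this changes $R$ by at most $C2^{-k}$ on
\[
V=\{\|u\|_\infty<s/2,\ |v|<r\}.
\]
So on the zeros of $g$ in $V$, the function $h$ is within $C2^{-k}$ of a linear combination of $mk^{d-1}$ fixed monomials $u^\alpha v^j$.

\emph{Globalization.} The open sets $\{g:\max_{\mathbb D}|g-g_0|<\tau\}\times(V\cap\cX)$ cover the compact space $\cG\times\cX$. Fix a finite subcover. For a given $g$, consider the members whose first factor contains $g$. Their second factors cover $\cX$, and summing the local volume bounds proves (a).

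For (b), partition the zero set of $g$ in $\cX$ into pieces contained in these second factors. Take $k=O(\log(1/\eta))$ with $C2^{-k}\le\eta/2$. Multiplying the monomials by the indicators of the pieces gives $N=O(\log^{d-1}(1/\eta))$ real functions on the zero set. Every $h$ is uniformly within $\eta/2$ of their complex span. By Carath\'eodory's theorem, some $\nu\ge0$ on at most $N+1$ atoms of $\mu$ has the same mass as $\mu$ and the same integrals of these $N$ functions. The integrals of $h$ then differ by at most $\frac\eta2(|\mu|+|\nu|)=\eta|\mu|$.
\end{proof}

\section{Regularized Gaussian Learners}\label{app:reg}

We use the following consequence of Fatou's lemma:
\begin{equation}\label{eq:fatou}
f_k\to f\text{ pointwise}\quad\Longrightarrow\quad\limsup_k\err(f_k)\le\err(f).
\end{equation}
The map $p\mapsto K_p$ from $\R^d$ to $\cH$ is smooth. Write $K_p^{(j)}=\partial^jK_p/\partial p_1^j$. As a function of $x$, this is $K_p(x)$ times a polynomial in $x_1$ of degree exactly $j$. Also $\partial K_p^{(j)}/\partial x_1=-K_p^{(j+1)}$.

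\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Fix $a\in\cX$ with $|f^*(a)|\ge b$. Put $\kappa=2\ell''(0)\ge0$ and $\beta=3\kappa/(\lambda+3\kappa)\in[0,1)$.

\emph{Step 1: an auxiliary kernel.} For a smooth function $u$, define
\[
Du=\frac{\partial}{\partial x_1}(x_1u),\qquad Ju=u-\beta u(a)K_a.
\]
The map $D$ is injective, and $J$ has inverse $u\mapsto u+\frac\beta{1-\beta}u(a)K_a$. Give $\widetilde\cH=\{JDu:u\in\cH\}$ the norm that makes $JD$ an isometry from $\cH$. By Cauchy's estimates, $\widetilde\cH$ is an RKHS with an analytic kernel $\widetilde K$. Its $U$ and $M$ can be chosen independently of $a\in\cX$.

The target lies in $\widetilde\cH$. To see this, let $f=J^{-1}f^*$, so that $\|f\|\le1/(1-\beta)$. For $0<t\le1$ let $f_t(x)=f(tx_1,x_2,\dots,x_d)$. A change of variables in the integral in \eqref{eq:norm} gives $\|f_t\|\le t^{-1/2}\|f\|$. Hence $u=\int_0^1f_t\,dt$ lies in $\cH$, with $\|u\|\le2\|f\|$. Since $x_1u$ is an antiderivative of $f$ in $x_1$, we have $JDu=f^*$. Thus $\frac{1-\beta}2f^*$ has norm at most $1$ in $\widetilde\cH$, and absolute value at least $\frac{1-\beta}2b$ at $a$.

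\emph{Step 2: applying Theorem~\ref{thm:perc} to $\widetilde K$.} We obtain a set $Y=\{a,z_1,\dots,z_n\}$ with $n\le C\log^{d-1}(1/\eps)$, and a function $\hat g\in\mathrm{span}\{\widetilde K_p:p\in Y\}$, such that $\hat g(z_i)=0$ for all $i$ and $\err(\hat g)\le\eps/2$.

We have $\widetilde K_p=JDk_p$, where $k_p\in\cH$ represents the functional
\[
u\mapsto(JDu)(p)=u(p)+p_1\partial_1u(p)-\beta K_a(p)\big(u(a)+a_1\partial_1u(a)\big).
\]
So $k_p$ is a combination of $K_p$, $K_p^{(1)}$, $K_a$ and $K_a^{(1)}$. Multiplication by $x_1$ sends $K_p$ and $K_p^{(1)}$ into the span of $K_p,K_p^{(1)},K_p^{(2)}$, and differentiation raises each order by one. It follows that
\[
\hat g=Jw,\qquad w\in\mathrm{span}\{K_p^{(j)}:p\in Y,\ j=1,2,3\}.
\]
In particular $\hat g\in\cH$. Since $\hat g(z_i)=0$, $\hat g(a)=(1-\beta)w(a)$ and $3\kappa(1-\beta)=\lambda\beta$,
\begin{equation}\label{eq:stationary}
\lambda\hat g+3\kappa\sum_{p\in Y}\hat g(p)K_p=\lambda w.
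\end{equation}

\emph{Step 3: reducing to first derivatives.} Let $e_1$ be the first basis vector. For $\theta\ge0$, let $q_1,\dots,q_m$ list the points $p+j\theta e_1$ with $p\in Y$ and $j=0,1,2$, so that $m=3|Y|$. Define
\[
T_\theta f=\lambda f+\kappa\sum_if(q_i)K_{q_i}.
\]
These operators are self-adjoint, bounded below by $\lambda$, and norm-continuous in $\theta$. Equation \eqref{eq:stationary} says that $T_0\hat g=\lambda w$.

Replace each $K_p^{(2)}$ and $K_p^{(3)}$ in $\lambda w$ by the first and second difference quotients of $K_p^{(1)}$ with step $\theta$. This gives $w_\theta=\sum_ic_iK_{q_i}^{(1)}$ with $w_\theta\to\lambda w$ in $\cH$ as $\theta\to0$. Hence $T_\theta^{-1}w_\theta\to\hat g$. By \eqref{eq:fatou} we can fix $\theta>0$ so that $g=T_\theta^{-1}w_\theta$ has $\err(g)<\eps$.

\emph{Step 4: the teaching set.} Let $v_i=-c_i/(2\ell'(0))$ and $q_i^\pm=q_i\pm\delta v_ie_1$ for $\delta>0$. Teach with the $2m\le6(n+1)$ examples $(q_i^+,1)$ and $(q_i^-,-1)$. For small $\delta$ the learner's objective is differentiable at $\delta g$. Its gradient there is
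\begin{align*}
&\lambda\delta g+\sum_i\Big[\ell'\big(\delta g(q_i^+)\big)K_{q_i^+}-\ell'\big(-\delta g(q_i^-)\big)K_{q_i^-}\Big]\\
&\qquad=\delta\Big[\lambda g+\sum_i\big(2\ell''(0)g(q_i)K_{q_i}+2\ell'(0)v_iK_{q_i}^{(1)}\big)\Big]+o(\delta)\\
&\qquad=\delta\,(T_\theta g-w_\theta)+o(\delta)=o(\delta).
\end{align*}
The objective is $\lambda$-strongly convex, so its minimizer $\hat f_\delta$ satisfies $\|\hat f_\delta-\delta g\|=o(\delta)$. Thus $\hat f_\delta/\delta\to g$, and \eqref{eq:fatou} gives $\err(\hat f_\delta)\le\eps$ for small $\delta$.
\end{proof}

\section{Lower Bounds for the Gaussian Kernel}\label{app:lower}

In this appendix coordinates are indexed as $z=(z_0,\dots,z_{d-1})$, and $|z|$ is the maximum norm of a vector. For a multi-index, $|\alpha|$ is its degree.

\subsection{Proof of Proposition~\ref{prop:graph}}

We construct entire functions $s_0,s_1,s_2,\dots$ with two properties. Products of distinct ones obey a single growth bound, and squares can be rewritten as linear terms at no cost. The construction linearizes a shift-like polynomial automorphism \citep{bedford} at an attracting fixed point. This is the classical device behind Fatou--Bieberbach domains \citep[see][]{rosay}, but no result from that theory is needed.

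Put $A=2^d$, $E=2(A+1)$ and $\Lambda z=\frac12(z_1,\dots,z_{d-1},z_0)$. Then $|\Lambda z|=|z|/2$ and $\Lambda^dz=z/A$.

\begin{lemma}\label{lem:psi}
There is an entire function $\psi$ on $\C^d$, with real Taylor coefficients, such that
\[
\psi(z)=z_0+O(|z|^2),\qquad|\psi(z)|\le\frac{e^{E|z|}-1}E,\qquad\psi(z)=A\psi(z/A)-(A+1)\psi(\Lambda z)^2.
\]
\end{lemma}

\begin{proof}
Define homogeneous polynomials $\psi_m$ of degree $m$ by $\psi_1(z)=z_0$ and
\[
(1-A^{1-m})\,\psi_m(z)=-(A+1)\sum_{i=1}^{m-1}\psi_i(\Lambda z)\,\psi_{m-i}(\Lambda z),\qquad m\ge2.
\]
We claim that $|\psi_m(z)|\le E^{m-1}|z|^m/m!$. This holds for $m=1$. For $m\ge2$ we have $1-A^{1-m}\ge\frac12$, so by induction
\[
|\psi_m(z)|\le E\cdot E^{m-2}\Big(\frac{|z|}2\Big)^m\sum_{i=1}^{m-1}\frac1{i!\,(m-i)!}\le\frac{E^{m-1}|z|^m}{m!}.
\]
Thus $\psi=\sum_m\psi_m$ is entire and obeys the bound. The recursion is the functional equation, read degree by degree.
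\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Put $s_n(z)=\psi(\Lambda^nz)$ for $n\ge0$. The functional equation at $\Lambda^{n-1}z$ gives
\begin{equation}\label{eq:rewrite}
s_n^2=\frac A{A+1}\,s_{n+d-1}-\frac1{A+1}\,s_{n-1}\qquad(n\ge1).
\end{equation}
Since $|s_n(z)|\le\exp(2^{-n}E|z|)$, every finite set $I$ of indices satisfies
\begin{equation}\label{eq:product}
\prod_{n\in I}|s_n(z)|\le e^{2E|z|}\qquad(z\in\C^d).
\end{equation}
For $n<d$ we have $s_n(z)=2^{-n}z_n+O(|z|^2)$. Choose $\rho\le\frac12$ so small that $(s_0,\dots,s_{d-1})$ has invertible derivative on $Q$, and $|s_n|\le\frac12$ on $Q$ for all $n$.

\emph{A splitting.} A \emph{monomial} is a finite product of the $s_n$, possibly empty, with repetitions allowed. Say that a function on $Q$ has \emph{mass at most $m$} if it equals a countable sum $\sum_jc_jM_j$ of monomials, with real $c_j$ and $\sum_j|c_j|\le m$. Such a function is continuous and bounded by $m$. Bounds on mass multiply under products.

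Suppose that a monomial contains $s_n^2$ for some $n\ge1$. By \eqref{eq:rewrite} it is a combination of two monomials with fewer factors, and the absolute values of the two coefficients sum to $1$. Repeating this step terminates. So, without increasing the mass, we may assume that no monomial repeats any $s_n$ with $n\ge1$. Now separate the monomials that contain $s_0$ from those that do not, and apply \eqref{eq:product} to the latter. Every $u$ of mass at most $m$ then splits on $Q$ as
\begin{equation}\label{eq:split}
u=p+s_0v,
\end{equation}
where $v$ has mass at most $m$, and $p$ is entire, real on $\R^d$, and satisfies $|p(z)|\le me^{2E|z|}$ on $\C^d$.

\emph{Iteration.} Let $u_0=\varphi(s_1,\dots,s_{d-1})$, which has mass at most $\frac14$. Given $u_k$, split it as $u_k=p_k+s_0v_k$ by \eqref{eq:split}, and put $u_{k+1}=v_ku_0$. Then $u_k$ and $v_k$ have mass at most $4^{-k-1}$. So $q_0=1+\sum_kv_k$ is continuous and at least $\frac23$ on $Q$. Telescoping gives, on $Q$,
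\[
q_0\,(s_0-u_0)=s_0-u_0+\sum_{k\ge0}(u_k-p_k-u_{k+1})=s_0-\sum_{k\ge0}p_k=:F.
\]
The function $F$ is entire and real on $\R^d$, with $|F(z)|\le\frac43e^{2E|z|}$.

Cauchy's estimate on the polydisc of radius $|\alpha|/(2E)$ gives $|F_\alpha|\le\frac43(2eE/|\alpha|)^{|\alpha|}$ for $\alpha\ne0$. Since $\alpha!\le|\alpha|^{|\alpha|}$, the sum $\sum_\alpha\alpha!F_\alpha^2$ is bounded by a constant depending only on $d$. By \eqref{eq:norm}, $f=e^{-\|x\|_2^2/2}F$ lies in $\cH$ and has bounded norm. Take $q=e^{-\|x\|_2^2/2}q_0$.
\end{proof}

\subsection{Counting Sign Vectors}

The Gaussian kernel is translation invariant, and Proposition~\ref{prop:graph} remains true when $Q$ shrinks. So we may assume that $Q=[-\rho,\rho]^d\subset\cX$ with $\rho\le\frac12$. For Theorem~\ref{thm:lower} we may also assume that the density is at least $p_{\min}>0$ on $Q$. A \emph{grid} of spacing $h\le\rho$ is a set $\Gamma=Q\cap(\tau+h\Z^d)$. Every point of $Q$ is within $h$ of $\Gamma$ in the maximum norm.

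We use two classical facts.
\begin{itemize}
\item \emph{Sign vectors.} Any $N$ real polynomials of degree at most $D\ge1$ in $v$ variables realize at most $(8eDN)^v$ sign vectors in $\{-1,0,1\}^N$. For $N\ge v$ this follows from the theorem of \citet{warren}, in the form given by \citet{gj}. For $N<v$ it is trivial.
\item \emph{Coefficients.} For a fixed cube $[-r,r]^m$, each coefficient of a polynomial of degree at most $k\ge1$ is at most $C^k$ times the maximum of its absolute value on the cube. Indeed, expand it in products of rescaled Chebyshev polynomials. There are at most $(k+1)^m$ terms, each with coefficient at most $2^m$ times that maximum, and the coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$.
\end{itemize}

The next lemma uses the observation that exponentials become polynomials on a grid \citep[as in][]{bw}.

\begin{lemma}\label{lem:count}
Let $\Gamma$ be a grid of spacing $h$. As $g$ ranges over all $n$-term expansions, the vector of signs of $g(x)-t$, indexed by $x\in\Gamma$ and $t\in h\Z\cap[-2,2]$, takes at most $\exp\big(C(n+1)\log(1/h)\big)$ values. The constant depends only on $d$.
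\end{lemma}

\begin{proof}
Write the grid points as $x=x^0+hm$, with integers $0\le m_j\le1/h$. Then
\[
g(x)=c_0+e^{-\|x\|_2^2/2}\sum_{i=1}^nc_i'\prod_ju_{ij}^{m_j},\qquad c_i'=c_ie^{\langle a_i,x^0\rangle-\|a_i\|_2^2/2},\quad u_{ij}=e^{ha_{ij}}.
\]
So each $g(x)-t$ is a polynomial of degree at most $1+d/h$ in the $(d+1)n+1$ variables $c_0,c_i',u_{ij}$. There are at most $(1+1/h)^d(1+4/h)$ such polynomials. Apply the bound on sign vectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:values}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Psi=(s_0,\dots,s_{d-1})$. By the inverse function theorem there is $0<r\le\frac14$ such that $[-r,r]^d$ lies in the image under $\Psi$ of the interior of $Q$. Let the $\xi_\alpha$, indexed by multi-indices in $d-1$ variables, be independent and uniform on $[0,1]$. Put
\[
\varphi_\xi(t)=2^{1-d}r\sum_\alpha\xi_\alpha2^{-|\alpha|}t^\alpha,\qquad\Delta_\xi=s_0-\varphi_\xi(s_1,\dots,s_{d-1}).
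\]
The coefficients of $\varphi_\xi$ have absolute sum at most $r$. Proposition~\ref{prop:graph} therefore gives $f_\xi\in\cH$ with $f_\xi=q\Delta_\xi$ on $Q$. At an interior point of $Q$ where $\Psi=(\varphi_\xi(0),0,\dots,0)$, we have $\Delta_\xi=0$ and $\nabla f_\xi=q\nabla\Delta_\xi\ne0$. So $f_\xi$ has a regular zero. The functions $\Delta_\xi$ are Lipschitz on $Q$ in the maximum norm, with a constant $L$ independent of $\xi$. We show that almost every $f_\xi$ is a suitable target.

\emph{Step 1: each sign vector is unlikely.} Suppose that $\Delta_\xi$ and $\Delta_{\xi'}$ have the same signs on a grid of spacing $h$. For $t\in[-r,r]^{d-1}$, choose $x\in Q$ with $\Psi(x)=\big(\frac12(\varphi_\xi(t)+\varphi_{\xi'}(t)),\,t\big)$. Then
\[
\Delta_\xi(x)=-\Delta_{\xi'}(x)=\tfrac12\big(\varphi_{\xi'}(t)-\varphi_\xi(t)\big).
\]
If this exceeded $Lh$ in absolute value, the two signs would differ at the nearest grid point. Hence $|\varphi_\xi-\varphi_{\xi'}|\le2Lh$ on $[-r,r]^{d-1}$.

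Suppose in addition that $\xi_\alpha=\xi'_\alpha$ for all $|\alpha|>k$, where $k\ge1$. Then $\varphi_\xi-\varphi_{\xi'}$ is a polynomial of degree at most $k$. The coefficient bound gives $|\xi_\alpha-\xi'_\alpha|\le C_1^kh$ for all $|\alpha|\le k$, with a constant $C_1\ge1/\rho$. Set
\[
h_k=(eC_1)^{-k},\qquad N_k=\binom{k+d-1}{d-1}\ge\frac{k^{d-1}}{(d-1)!}.
\]
Fix a grid of spacing $h_k$ and condition on the $\xi_\alpha$ with $|\alpha|>k$. The values of the other $N_k$ coordinates that produce a given sign vector lie in a cube of side $e^{-k}$. So every sign vector of $\Delta_\xi$ on this grid has probability at most $e^{-kN_k}$.

By Lemma~\ref{lem:count}, there is a constant $C_2$ such that, for every grid $\Gamma$ of spacing $h_k$,
\begin{equation}\label{eq:union}
\Pr_\xi\big(\text{some $n$-term expansion $g$ has }g\Delta_\xi>0\text{ on }\Gamma\big)\le\exp\big(C_2(n+1)k-kN_k\big).
\end{equation}

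\emph{Step 2: from grids to volume.} Let $n_k=\lfloor N_k/(2C_2)\rfloor$. Let $B_k$ be the event that some $n_k$-term expansion $g$ satisfies
\[
\vol\{x\in Q:g(x)\Delta_\xi(x)\le0\}<h_k^d/2.
\]
By Fatou's lemma $B_k$ is open in the product topology, and hence measurable. The event in \eqref{eq:union} is jointly measurable in $\xi$ and the shift $\tau$ of the grid, because there $g$ may be taken to have rational parameters.

Draw $\tau$ uniformly from $[0,h_k)^d$. The expected number of grid points in a measurable subset of $Q$ is its volume divided by $h_k^d$. So for $\xi\in B_k$, with probability at least $\frac12$ over $\tau$, the corresponding $g$ has $g\Delta_\xi>0$ on the whole grid. Fubini's theorem and \eqref{eq:union} give
\[
\Pr(B_k)\le2\exp\big(C_2k-kN_k/2\big).
\]
This is summable in $k$, because $N_k\to\infty$ when $d\ge2$. By the Borel--Cantelli lemma, almost every $\xi$ lies in only finitely many $B_k$.

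\emph{Step 3: conclusion.} Fix such a $\xi$ and let $f^*=f_\xi$. For small $\eps$, let $k$ be the largest integer with $\eps<p_{\min}h_k^d/2$. Then $k\ge c\log(1/\eps)$ and $\xi\notin B_k$. If an $n$-term expansion has error at most $\eps$, its error set in $Q$ has volume less than $h_k^d/2$. Therefore $n>n_k\ge c\log^{d-1}(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
Let $k$ be the largest integer with $h:=k^{-5k}\ge\eps$, so that $k\ge c\log(1/\eps)/\log\log(1/\eps)$. Take $\eps$ small, so that $k$ is large. Consider the functions
\[
f_\xi(x)=e^{-\|x\|_2^2/2}\Big(\frac12+k^{-3k}\sum_{|\alpha|\le k}\xi_\alpha x^\alpha\Big),\qquad\xi_\alpha\in\{1,\dots,k^k\}.
\]
There are $k^{kN}$ of them, where $N=\binom{k+d}d$. By \eqref{eq:norm} they have norm at most $1$, and $f_\xi(0)\ge\frac12$, so they lie in $\cF_{1/2}$. In particular they are bounded by $1$ and uniformly Lipschitz.

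By the coefficient bound, any two of them differ by at least $k^{-4k}$ somewhere on $Q$. They therefore differ by more than $4h$ at some point of a fixed grid of spacing $h$. Suppose that each $f_\xi$ is within $\eps$ of an $n$-term expansion $g_\xi$ on $\cX$. Then any two $g_\xi$ differ by more than $2h$ at some grid point, and their values there lie in $[-2,2]$. So they have distinct sign vectors in the sense of Lemma~\ref{lem:count}. That lemma gives
\[
kN\log k\le5C(n+1)\,k\log k,
\]
and hence $n\ge ck^d$.
\end{proof}

\end{document}
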